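\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\reguidance}{\textsc{ReGuidance}}

\title{\reguidance{} by Comparison:\\
A Short Proof and a Correction of the Contraction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\reguidance, due to Karan, Shah and Chen, refines a solution to an inverse
problem by mapping it to its latent and running diffusion posterior sampling
from there. Their main theorem concerns a mixture of two Gaussians. It asserts
that a variant of this procedure preserves measurement consistency and contracts
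its input toward a mode, by a factor tending to $\ip{v}{e_1}^2$. The proof
follows the trajectory through three stages.

We replace that analysis by an integrating factor and a scalar comparison
argument. This proves the consistency claim in full, with error $O(\sigma^2)$ in
place of $O(\sigma\log(1/\sigma))$. It also shows that the contraction claim is
false as stated: inputs very near the mode end up farther from it. We prove
contraction for every admissible input at distance at least $1$ from the mode.
We recover the asserted factor when this distance is large compared with $1$ and
small compared with the separation of the modes, and we show that neither
restriction can be dropped. The same integrating factor proves their projection
theorem for inpainting.
\end{abstract}

\section{Introduction}

A pretrained diffusion model can serve as a prior for an inverse problem if its
sampler is steered toward the measurement. Diffusion posterior sampling (DPS)
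\cite{DPS} steers along the gradient of the reconstruction loss of the denoised
iterate. It does not in general sample the posterior, which raises the question
of what it does achieve.

Karan, Shah and Chen \cite{KSC} study this question when DPS starts at the latent
of a given reconstruction $x$, a procedure they call \reguidance. Their
\emph{projection theorem} \cite[Theorems 1 and 5]{KSC} says that, for inpainting
under a product mixture, the output is nearly the projection of $x$ onto the
consistent points. Their main result is the \emph{contraction theorem}
\cite[Theorems 3 and 4]{KSC}.

\paragraph{The contraction theorem.}
The prior has modes $\pm z_1$ with $z_1=Re_1$. The measurement is
$y=\ip{z_1}{v}$ for a unit vector $v$, and the guidance strength is
$1/\sigma^2$. Assume that $\ip{x}{v}=y$ and $\ip{x}{e_1}<R$, and that the latent
$x^*_T$ satisfies $\ip{x^*_T}{v}\le cy$ for a small constant $c$. Assume also
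that $\ip{v}{e_1}$ stays away from $0$ and $\pm1$, that $\sigma\ll1$, and that
the time horizon satisfies $T\gg\log(R/\sigma)$. The theorem makes three claims
about the output $\hat x$:
\begin{enumerate}[label=(\Alph*)]
\item $|\ip{\hat x}{v}-y|\lesssim y\,\sigma\log(1/\sigma)$;
\item $\norm{\hat x-z_1}\le C\norm{x-z_1}$ for some $C<1$;
\item the factor $C$ tends to $\ip{v}{e_1}^2$ as $\sigma\to0$.
\end{enumerate}

\subsection{Our contributions}

\noindent\textbf{1. A short proof.}
The argument in \cite{KSC} uses three stages, several stopping times, estimates
for the imaginary error function, and the Alekseev--Gr\"obner formula. We observe
that (A) follows from a linear equation with bounded forcing, so it needs no
information about the trajectory. The rest comes from one algebraic identity for
the measurement residual, Eq.~\eqref{eq:key}, which shows that guidance pushes
the first coordinate upward whenever that coordinate is too small. We use no
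lemma of \cite{KSC}.

\medskip\noindent\textbf{2. A corrected statement.}
Claims (B) and (C) cannot be proved as written, because both are false for every
choice of $c$ (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} keeps the
original hypotheses, allows any $c<1$, and locates the output for every
admissible input. It gives (A) with a better rate, (B) when $\norm{x-z_1}\ge1$,
and (C) asymptotically when $1\ll\norm{x-z_1}\ll R$.

\medskip\noindent\textbf{3. The projection theorem.}
The lemma behind (A) also gives the projection theorem in full, with an explicit
error of order $\sigma^2$ (Theorem~\ref{thm:project}).

\subsection{Related work}

\paragraph{The original analysis.}
We know of no proof or correction of these theorems later than \cite{KSC}. From
that paper we keep the splitting into directions parallel and orthogonal to $v$,
the rescaled first coordinate, and the aim of showing that a hyperbolic tangent
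stays near $1$. The coordinatewise decoupling for inpainting is also theirs.

\paragraph{Comparison arguments for guidance.}
Wu, Chen, Li, Wang and Wei \cite{WCLWW} compare guided and unguided trajectories
by differential inequalities to study classifier guidance on Gaussian mixtures.
This is the closest precedent for our method. Here the sign of the guidance
depends on a second coordinate, which Eq.~\eqref{eq:key} lets us control.
Chidambaram et al.\ \cite{CGCLL} analyze strong class guidance for two-component
mixtures. Barrier arguments for ODEs are classical, and it is well known that a
one-dimensional probability flow preserves quantiles; see \cite{KRCO} for the
connection with optimal transport.

\paragraph{Theory for DPS.}
Porteous et al.\ \cite{PPMSD} study the bias of DPS through a Feynman--Kac
formula. Dandapanthula and Boffi \cite{DB} and Xu et al.\ \cite{XZPZ} show how
plug-in guidance fails to select or weight the modes of a Gaussian mixture.
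These works compare guidance with exact conditioning. Our subject is the endpoint
reached from the latent of a given reconstruction.

\section{The \reguidance{} algorithm}

\subsection{Technical preliminaries}

Let $q_t$ be the law of $x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\,\xi$, where $x_0\sim q$
and $\xi\sim\mathcal N(0,\Id)$ are independent. The denoiser is
$\mu_t(x)=\mathbb E[x_0\mid x_t=x]$. For the one-dimensional prior
$\frac12\mathcal N(R,1)+\frac12\mathcal N(-R,1)$ and $s=e^{-t}$, Gaussian
conditioning gives
\begin{equation}\label{eq:score}
x+(\ln q_t)'(x)=Rs\tanh(Rsx),\qquad \mu_t(x)=sx+(1-s^2)R\tanh(Rsx).
\end{equation}
Both priors below are products of such factors, with $R=0$ giving a standard
Gaussian factor. We write $x[i]$ for the $i$-th coordinate of $x$, and $\Phi$ and
$\varphi$ for the standard normal distribution function and density.

\subsection{The algorithm}

Given a measurement $(A,y)$ and an input $x$, \reguidance{} takes two steps.
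\begin{enumerate}
\item Solve $\dot x^*_t=-x^*_t-\nabla\ln q_t(x^*_t)$ from $x^*_0=x$ to obtain the
latent $x^*_T$.
\item From $\tilde x_0=x^*_T$, solve the following ODE and return
$\hat x=\tilde x_T$:
\[
\dot{\tilde x}_t=\tilde x_t+\nabla\ln q_{T-t}(\tilde x_t)
+\sigma^{-2}\,\nabla\mu_{T-t}(\tilde x_t)\,A^\top
\bigl(y-A\mu_{T-t}(\tilde x_t)\bigr).
\]
\end{enumerate}
We use the clock $s=e^{-(T-t)}\in[s_0,1]$, where $s_0=e^{-T}$, and from now on
primes denote $\mathrm d/\mathrm ds$. Put $X(s)=\tilde x_t$. Let $X^*(s)$ solve
the same ODE without the guidance term. It retraces Step 1, so
\[
X(s_0)=X^*(s_0)=x^*_T,\qquad X(1)=\hat x,\qquad X^*(1)=x.
\]
All vector fields below are smooth with at most linear growth, so solutions exist
and are unique.

\section{Theoretical guarantees}

\subsection{Boosting reward}\label{sec:reward}

\paragraph{Setup.}
Let $q$ be the uniform mixture of $\mathcal N(z,\Id)$ over $z\in\{R,-R\}^d$. The
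rows of $A$ are standard basis vectors, and $y=Az$ for one of these $z$. Let
$\Pi$ be the orthogonal projection onto $\{x':Ax'=y\}$.

\begin{theorem}[Projection]\label{thm:project}
For all $\sigma,T>0$ and $x\in\mathbb R^d$, the output of \reguidance{} satisfies
\[
\norm{\hat x-\Pi x}\le 16R(1+R^2)\sqrt d\,\sigma^2
+e^{-(1-e^{-2T})/(2\sigma^2)}\bigl(\norm{x-\Pi x}+2R\sqrt d\bigr).
\]
\end{theorem}

For $T\ge1$ the exponential is at most $4\sigma^2$. Some dependence on $x$ is
unavoidable, since $x\mapsto\hat x$ is a bijection of $\mathbb R^d$. The
statement in \cite{KSC} suppresses this dependence, but it is present in their
proof.

In each measured coordinate, the deviation of $X$ from the line $s\mapsto sz$
solves an equation of the following form. The lemma and the theorem are proved in
Appendix~\ref{app:reward}.

\begin{lemma}[Damping]\label{lem:damp}
Let $M>0$, and let $h,J$ be continuous on $[s_0,1]$ with $0\le h\le2$ and
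$1\le J\le K$. If
\[
Y'=-Mh+\sigma^{-2}J\bigl((1-s^2)Mh-sY\bigr),
\]
then $|Y(1)|\le e^{-(1-s_0^2)/(2\sigma^2)}|Y(s_0)|+16KM\sigma^2$.
\end{lemma}

\subsection{Boosting realism}\label{sec:realism}

\paragraph{Setup.}
Now let $q=\frac12\mathcal N(z_1,\Id)+\frac12\mathcal N(-z_1,\Id)$ with
$z_1=Re_1$, and let $A=v^\top$ for a unit vector $v$. As in \cite{KSC}, choose
the sign of $v$ so that $a=v[1]\in(0,1)$. Put $b=\sqrt{1-a^2}$. The measurement
is $y=Ra$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Under the hypotheses of the contraction theorem, the output matches the
measurement up to $O(y\sigma^2)$. For small $\sigma$, it is closer to $z_1$ than
$x$ is whenever $\norm{x-z_1}\ge1$. The ratio of the two distances approaches
$a^2$ when $1\ll\norm{x-z_1}\ll R$.
\end{theorem}

\subsubsection{Proof preliminaries}

\paragraph{The modified flow.}
The contraction theorem concerns \textsc{ModifiedReGuidance}, which replaces the
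Jacobian $\nabla\mu$ in Step 2 by $s\,\Id$. Let $v^\perp=(av-e_1)/b$. This is a
unit vector orthogonal to $v$, and $e_1=av-bv^\perp$. Define
\[
u=\ip{X}{v},\quad w=\ip{X}{v^\perp},\quad p=sX[1],\quad
\theta=\tanh(Rp),\quad h=1-\theta.
\]
By Eq.~\eqref{eq:score}, the flow is\footnote{This is the reparametrized ODE
analyzed in \cite{KSC}, whose variable $x'$ is $sX$. Their earlier display
(MDPS-ODE) omits a factor $e^{-(T-t)}$ in three places. Appendix~\ref{app:false}
shows that (B) also fails if that display is read literally.}
\begin{equation}\label{eq:flow}
X'=R\theta e_1+\sigma^{-2}r\,v,\qquad r=y-su-(1-s^2)y\theta.
\end{equation}
Here $r$ is the measurement residual of the denoised iterate. A star denotes the
same quantity evaluated along $X^*$, which solves $(X^*)'=R\theta^*e_1$.

\paragraph{Reduction to the plane.}
Neither flow moves or depends on the component of $x$ orthogonal to $e_1$ and
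$v$. That component does not affect (A), and it adds the same amount to
$\norm{x-z_1}^2$ and $\norm{\hat x-z_1}^2$. Strict contraction in the plane
therefore gives strict contraction in $\mathbb R^d$, although the value of the
factor refers to the plane only. Following \cite{KSC}, we take $d=2$.

The conditions $\ip{x}{v}=y$ and $x[1]<R$ now say that $x=z_1+Dv^\perp$, where
$D=\norm{x-z_1}>0$. Set
\[
\ell=x^*_T[1],\qquad \kappa=\frac{bD}{R},\qquad
\varepsilon=\frac{\log(8+y^2)}{y^2}.
\]
For this model we assume throughout that
\begin{equation}\label{eq:small}
\sigma\le1/8\qquad\text{and}\qquad T\ge\log\bigl((1+R)/\sigma\bigr).
\end{equation}
In particular, $s_0\le\sigma$ and $Rs_0\le\sigma$.

\begin{theorem}[Contraction, corrected]\label{thm:main}
Suppose that $\ip{x}{v}=y$, $x[1]<R$, and $\ip{x^*_T}{v}\le cy$ for some $c<1$.
Write the output of \textsc{ModifiedReGuidance} as $\hat x=z_1+Uv+Wv^\perp$. Then
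$0<\ell<1$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Reward.} $|\ip{\hat x}{v}-y|=|U|\le20y\sigma^2$.
\item \textbf{Contraction.} There is $m=m(R,a)>0$ such that
\[
a^2D-b\ell<W\le D-m.
\]
If $D\ge1$, then $\norm{\hat x-z_1}\le C\norm{x-z_1}$ for all
$\sigma\le\sigma_0$, where $C<1$ and $\sigma_0>0$ depend only on $R$ and $a$.
\item \textbf{Contraction factor.}
\[
\Bigl|\,\norm{\hat x-z_1}-|a^2D-b\ell|\,\Bigr|
\le\kappa D+2R\varepsilon+5R\sigma.
\]
Hence, for $a$ bounded away from $0$, the ratio
$\norm{\hat x-z_1}/\norm{x-z_1}$ tends to $a^2$ as $1/D$, $D/R$ and $R\sigma/D$
tend to $0$.
\end{enumerate}
\end{theorem}

\paragraph{The latent.}
The next lemma, proved in Appendix~\ref{app:latent}, describes the common starting
point of the two flows.

\begin{lemma}\label{lem:latent}
Let $x=z_1+Dv^\perp$ with $D>0$, and put
$\ell_\infty=\Phi^{-1}\bigl(\frac12\Phi(-bD)+\frac12\Phi(2R-bD)\bigr)$. Then
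\[
u(s_0)=a(bD+\ell),\qquad w(s_0)=a^2D-b\ell,\qquad
|\ell-\ell_\infty|\le\sigma,\qquad \ell<1.
\]
If also $u(s_0)\le cy$ with $c<1$, then $X^*[1]$ is positive and increasing, and
$\kappa<c$.
\end{lemma}

\subsubsection{Proof overview}

Guidance acts only along $v$, so $w'=-bR\theta$ and $(w^*)'=-bR\theta^*$. We have
$w(1)=W-bR$ and $w^*(1)=D-bR$. Integrating from the common initial value gives
two exact formulas for $W$:
\begin{equation}\label{eq:W}
W=D-bR\int_{s_0}^1(\theta-\theta^*)\dd s=a^2D-b\ell+bRE,
\qquad E:=1-\int_{s_0}^1\theta\dd s>0.
\end{equation}
The first gives contraction if $\theta$ exceeds $\theta^*$. The second gives the
factor $a^2$ if $\theta$ is near $1$. The following lemma supplies both facts.

\begin{lemma}[Comparison]\label{lem:main}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item $\theta\ge\theta^*>0$ on $[s_0,1]$;
\item $\theta\ge\theta^*+g$ on $[1/4,1/2]$, where $g>0$ depends only on $R$ and
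$a$;
\item $h\le\kappa^2+2\varepsilon$ on $[2\sigma,1]$.
\end{enumerate}
\end{lemma}

Each part is a lower bound on $p$, obtained by checking that the residual is
positive when $p$ reaches the proposed bound. The proof is in
Appendix~\ref{app:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:latent} gives $0<\ell<1$ and $D<R/b$.

(i) Put $Y=u-ys$, so that $Y(1)=U$ and $r=(1-s^2)yh-sY$. By Eq.~\eqref{eq:flow},
$Y$ satisfies the equation of Lemma~\ref{lem:damp} with $M=y$ and $J=1$. Since
$0<u(s_0)<y$, we have $|Y(s_0)|\le y$. Therefore
$|U|\le ye^{-1/(4\sigma^2)}+16y\sigma^2\le20y\sigma^2$.

(ii) Eq.~\eqref{eq:W} and Parts 1 and 2 of Lemma~\ref{lem:main} give the bounds
on $W$, with $m=bRg/4$. If $D\ge1$, then $b\ell<D<R/b$, so
$-b^2D<W\le(1-bm/R)D$. Thus
\[
\norm{\hat x-z_1}\le|W|+|U|
\le\bigl(\max\{b^2,\,1-bm/R\}+20y\sigma^2\bigr)D,
\]
and the factor is less than $1$ for small $\sigma$.

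(iii) Parts 1 and 3 give
$E\le2\sigma+\int_{2\sigma}^1h\dd s\le2\sigma+\kappa^2+2\varepsilon$. Since
$R\kappa=bD$, Eq.~\eqref{eq:W} yields
\[
0<W-(a^2D-b\ell)\le\kappa D+2R\varepsilon+2R\sigma.
\]
Combining this with $|U|\le20y\sigma^2\le3R\sigma$ proves the inequality. In the
stated limit $R\to\infty$, so $R\varepsilon\to0$, and dividing by $D$ gives the
ratio $a^2$.
\end{proof}

\section{Outlook}

For well-separated modes, strong guidance and $D\ll R$, the modified algorithm
approximately maps the signed displacement $D$ to $a^2D-b\ell$. The first term is
the contraction identified in \cite{KSC}. The second arises because the mode lies
near the third quartile of the prior's first marginal, so its latent lies near
$\Phi^{-1}(3/4)\,e_1$ and not at the origin. Like the original theorem,
Theorem~\ref{thm:main} covers only the modified flow. With the full Jacobian,
guidance also moves $w$, and Eq.~\eqref{eq:W} acquires a term that we have not
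analyzed.

\appendix

\paragraph{Roadmap for appendix.}
Appendices~\ref{app:reward} and~\ref{app:realism} complete the proofs of
Theorems~\ref{thm:project} and~\ref{thm:main}. Appendix~\ref{app:false}, which
those proofs do not use, gives the counterexamples to (B) and (C).

\section{Deferred proofs from Section~\ref{sec:reward}}\label{app:reward}

\subsection{Proof of Lemma~\ref{lem:damp}}

Put $\zeta(s)=(1-s^2)/\sigma^2$ and
$\tau(s)=\sigma^{-2}\int_s^1tJ(t)\dd t\ge\zeta(s)/2$. Then
\[
(e^{-\tau}Y)'=Mh\,(J\zeta-1)\,e^{-\tau}.
\]
Since $1+\zeta\le2e^{\zeta/4}$, the right side has absolute value at most
$4KMe^{-\zeta/4}\le4KMe^{-(1-s)/(4\sigma^2)}$. The integral of this bound over
$s\le1$ is $16KM\sigma^2$. As $\tau(1)=0$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:project}}

The prior is a product and $A^\top A$ is diagonal, so the coordinates evolve
separately. An unmeasured coordinate receives no guidance and returns to $x[i]$.

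Now let $i$ be a measured coordinate. By symmetry, assume that its measured value
is $R$. We may also assume that it is measured once, since $k$ repetitions only
replace $\sigma^2$ by $\sigma^2/k$. Put
\[
Y=X[i]-Rs,\qquad h=1-\tanh(RsX[i]),\qquad J=1+(1-s^2)R^2\sech^2(RsX[i]).
\]
By Eq.~\eqref{eq:score}, $Y$ satisfies the equation of Lemma~\ref{lem:damp} with
$M=R$ and $K=1+R^2$. The function $X^*[i]-Rs$ has derivative in $[-2R,0]$, so
$|Y(s_0)|\le|x[i]-R|+2R$. Finally, $Y(1)=(\hat x-\Pi x)[i]$. Apply
Lemma~\ref{lem:damp} in each measured coordinate and use the triangle inequality
in $\mathbb R^d$. \qed

\section{Deferred proofs from Section~\ref{sec:realism}}\label{app:realism}

\subsection{Proof of Lemma~\ref{lem:latent}}\label{app:latent}

The unguided flow moves only the first coordinate, so $x^*_T=x-(x[1]-\ell)e_1$,
where $x[1]=R-bD$. Taking inner products with $v$ and $v^\perp$ gives $u(s_0)$
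and $w(s_0)$.

The function $F(s)=\frac12\Phi(X^*[1]-Rs)+\frac12\Phi(X^*[1]+Rs)$ has zero
derivative, because
\[
(1-\theta^*)\,\varphi(X^*[1]-Rs)=(1+\theta^*)\,\varphi(X^*[1]+Rs).
\]
Now $F(1)=\Phi(\ell_\infty)<3/4$, while $F(s_0)$ lies between $\Phi(\ell-Rs_0)$
and $\Phi(\ell+Rs_0)$. Hence $|\ell-\ell_\infty|\le Rs_0\le\sigma$, and
$\ell<\Phi^{-1}(3/4)+1/8<1$.

By uniqueness, $X^*[1]$ never changes sign, and its derivative has that same
sign. If $u(s_0)=y-a(x[1]-\ell)\le cy$, then $x[1]>\ell$, so the sign is
positive. Then $bD<bD+\ell\le cR$. \qed

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

Since $e_1=av-bv^\perp$, we have $asu=p+bsw$. Substituting this into
Eq.~\eqref{eq:flow} gives
\begin{align}
ar&=ay\bigl(s^2+(1-s^2)h\bigr)-p-bsw,\label{eq:key}\\
p'&=p/s+Rs\theta+(s/\sigma^2)\,ar.\label{eq:p}
\end{align}
The starred quantities satisfy Eq.~\eqref{eq:key}, and they satisfy
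Eq.~\eqref{eq:p} without its last term. We use the following observation twice.

\begin{quote}
\textbf{Barrier.} Let $L>0$, and let $f$ be $C^1$ on $[s_0,s_1]$ with
$f(s_0)\ge0$. If $f'(s)\ge Ls/\sigma^2$ whenever $f(s)\le L$, then $f\ge L$ on
$[2\sigma,s_1]$.
\end{quote}

\noindent Indeed, $f$ cannot cross $L$ downward. So if $f(s)<L$, then $f<L$ on
$[s_0,s]$, and integration gives $L>f(s)\ge L(s^2-s_0^2)/(2\sigma^2)$. Since
$s_0\le\sigma$, this forces $s<2\sigma$.

\paragraph{Part 1.}
By Lemma~\ref{lem:latent}, $p^*$ is increasing and $0<p^*<R$. From
$(u^*)'=y\theta^*$ and $u^*(1)=y$ we get $u^*\le y-(1-s)y\theta^*$. Inserting
this into the definition of $r^*$ gives $r^*\ge y(1-s)(1-\theta^*)$. Hence
\[
ar^*\ge\gamma(1-s),\qquad\text{where }\gamma=ay\bigl(1-\tanh(R^2)\bigr)>0.
\]
Let $\delta=p-p^*$, and suppose that $\delta\ge0$ on $[s_0,s]$. On that interval
$0\le\theta-\theta^*\le R\delta$, and so $w\le w^*$. Subtracting the two versions
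of Eq.~\eqref{eq:key} gives $ar\ge ar^*-(1+y^2)\delta$. Then Eq.~\eqref{eq:p}
gives
\begin{equation}\label{eq:delta}
\delta'(s)\ge\frac{s}{\sigma^2}\Bigl(\gamma(1-s)-(1+y^2)\,\delta(s)\Bigr).
\end{equation}
Thus $\delta$, which starts at $0$, has positive derivative at $s_0$. It would
also have positive derivative at a first zero in $(s_0,1)$, which is impossible.
So $\delta\ge0$, and Eq.~\eqref{eq:delta} holds on all of $[s_0,1]$.

\paragraph{Part 2.}
Let $L=\gamma/(4(1+y^2))$. If $s\le1/2$ and $\delta\le L$, the bracket in
Eq.~\eqref{eq:delta} is at least $\gamma/4\ge L$. The barrier gives $\delta\ge L$
on $[2\sigma,1/2]\supseteq[1/4,1/2]$. On this interval, the concavity of $\tanh$
on $[0,\infty)$ and the bound $p^*<R$ give
\[
\theta-\theta^*\ge g:=\tanh(R^2+RL)-\tanh(R^2)>0.
\]

\paragraph{Part 3.}
Let $\eta=\kappa^2/2+\varepsilon$. If $\eta\ge1/2$, then $h\le1\le2\eta$ by
Part 1. Otherwise, define $L>0$ by $\tanh(RL)=1-\eta$. Since $y^2\varepsilon>2$,
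\begin{equation}\label{eq:L}
2RL=\log\frac{2-\eta}{\eta}\le\log\frac2\varepsilon\le\log y^2\le y^2\varepsilon,
\qquad\text{so}\qquad 2L\le ay\varepsilon.
\end{equation}
By Part 1, $w$ decreases, so $bw\le a^2bD=ay\kappa$. Whenever $p\le L$ we have
$h\ge\eta$, and therefore $s^2+(1-s^2)h\ge\eta+s^2/2$. At such times
Eq.~\eqref{eq:key} gives
\[
ar\ge ay\bigl(\eta+s^2/2-\kappa s\bigr)-L
=ay\bigl(\varepsilon+(s-\kappa)^2/2\bigr)-L\ge L,
\]
and so $p'\ge Ls/\sigma^2$ by Eq.~\eqref{eq:p}. The barrier gives $p\ge L$, that
is, $h\le\eta$, on $[2\sigma,1]$. \qed

\section{The uncorrected contraction claims fail}\label{app:false}

\begin{proposition}\label{prop:false}
Fix $a,c\in(0,1)$, assume Eq.~\eqref{eq:small}, and let $x=z_1+Dv^\perp$. In each
case below, the hypotheses of Theorem~\ref{thm:main} hold once $R$ is large
enough.
\begin{enumerate}
\item Fix $R\ge2/c$ and $0<D<\min\{1,m/2\}$. Then $\norm{\hat x-z_1}\ge m-D>D$
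for all $\sigma$ and $T$.
\item Fix $D>0$, and let $R\to\infty$ with $R\sigma\to0$. Then
\[
\norm{\hat x-z_1}\to|a^2D-b\lambda|,\qquad
\lambda=\Phi^{-1}\bigl(\tfrac12+\tfrac12\Phi(-bD)\bigr).
\]
\item Fix $\kappa\in(0,c)$, put $D=\kappa R/b$, and let $R\to\infty$ and
$\sigma\to0$. Then
\[
\liminf\ \norm{\hat x-z_1}/D\ \ge\ a^2+a^4b^2\kappa^2/6.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:latent}, the hypothesis on the latent holds once $bD+1\le cR$.
Case 1 follows from $W\le D-m$. Case 2 follows from
Theorem~\ref{thm:main}(iii), since $\ell\to\lambda$.

For Case 3, let $s_1=bw(s_0)/R$, which tends to $a^2\kappa$. Using $p\ge0$ and
$w\ge w(s_0)-bRs$ in Eq.~\eqref{eq:key}, we get
\[
a^2Rh\ge ar+Rs(s_1-s).
\]
Integrating the first coordinate of Eq.~\eqref{eq:flow} gives
$\int_{s_0}^{s_1}ar\dd s\ge-\sigma^2(1+R)$, because $X[1]>0$, $\ell<1$ and
$\theta<1$. Therefore
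\[
E\ge\int_{s_0}^{s_1}h\dd s\ge\frac{s_1^3}{6a^2}-o(1)
=\frac{a^4\kappa^3}{6}-o(1).
\]
By Eq.~\eqref{eq:W}, $W/D=a^2-b\ell/D+b^2E/\kappa$, and the claim follows.
\end{proof}

\paragraph{Consequences.}
Case 1 refutes (B). The excess $m-2D$ does not depend on $\sigma$ or $T$, so the
additive $\mathrm{poly}(\sigma,e^{-T})$ term in \cite[Theorem 3]{KSC} cannot
absorb it. For a concrete instance, take $a=b=1/\sqrt2$ and $D=0.1$ in Case 2.
Then $\lambda\approx0.63$, and the distance to the mode grows from $0.1$ to about
$0.40$. Case 3 refutes (C) even for inputs far from the mode.

These results also locate the threshold for contraction. For a fixed admissible
input, Theorem~\ref{thm:main}(i) and (ii) give contraction for all small $\sigma$
whenever $(1+a^2)D>b\ell_\infty$. Case 2 shows that this condition is sharp as
$R\to\infty$.

\paragraph{Where the original proof breaks.}
In our notation, the last display in the proof of \cite[Theorem 4]{KSC} bounds
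$|a^2D-b\ell|$ by $a^2D$. This fails when $b\ell>2a^2D$. In addition,
\cite[Lemma 2, Part 2]{KSC} asserts that $h=O(\sigma)$ outside a vanishing
initial interval. That would force $E\to0$ as $\sigma\to0$, contrary to the proof
of Case 3.

\paragraph{The literal reading of (MDPS-ODE).}
Read literally, that display is $X'=R\theta e_1+\sigma^{-2}rv$ with
$\theta=\tanh(RX[1])$ and $r=y-u-(1-s^2)y\theta$. Eq.~\eqref{eq:key} becomes
\[
ar=ay\bigl(s^2+(1-s^2)h\bigr)-X[1]-bw,
\]
and Eq.~\eqref{eq:W} is unchanged. Take the concrete instance above with $R$
large, so that $\ell>0$, $w(s_0)<0$ and $\varepsilon<1$. Define $L$ by
$\tanh(RL)=1-\varepsilon$. As in Eq.~\eqref{eq:L}, $2L\le ay\varepsilon$.

As long as $X[1]$ stays nonnegative we have $w<0$, so $X[1]\le L$ implies
$ar\ge ay\varepsilon-L\ge L$ and $X'[1]\ge L/\sigma^2$. Hence $X[1]$ never
reaches $0$, and the barrier gives $E\le2\sigma+\varepsilon$. As $R\to\infty$
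with $R\sigma\to0$, we again obtain $W\to a^2D-b\lambda\approx-0.40$, so (B)
fails under this reading too.

\end{document}
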